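# A short proof of fiducial model selection consistency for principal component regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Hannig and Lee (2021) showed that, in high-dimensional principal component regression with Gaussian noise and under an identifiability condition, the generalized fiducial probability of the true number of components $k_0$ tends to one. This paper gives a short proof that needs no tail inequality and no union bound. The fiducial odds of each candidate model are bounded through an $F$ ratio, and the strong law of large numbers controls all the overfitted models at once. We assume that the noise variance is fixed, and that $k_0\log n$ is negligible relative to both the sample size $n$ and the squared signal in the last true component. The proof also removes the original restriction to candidates of size $o(n)$, and shows that the wrong models have total fiducial probability $O_p(n^{-1/2})$. The original theorem follows whenever the number of predictors $p$ satisfies $\log n=O(\log p)$, and hence throughout its setting $p\gg n$. For $k_0\ge2$ we show that this relation between $n$ and $p$ is necessary for that theorem.

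**Keywords and phrases:** Fiducial inference, high-dimensional data, nested models, strong law of large numbers.

## 1. Introduction

Regression with many more predictors than observations calls for some form of dimension reduction. Consider the linear model $\boldsymbol y=\boldsymbol X\boldsymbol\beta+\sigma\boldsymbol u$, in which $\boldsymbol X$ is an $n\times p$ design matrix, $\sigma>0$ is unknown and $\boldsymbol u\sim N(\boldsymbol 0,\boldsymbol I_n)$. Principal component (PC) regression reduces the dimension by fitting $\boldsymbol y$ to a few PCs of $\boldsymbol X$ (e.g., Jolliffe, 1982).

To be specific, take a singular value decomposition $\boldsymbol X=\boldsymbol U\boldsymbol L\boldsymbol V^T$ with the singular values in decreasing order, and write $\boldsymbol X_k$ for the first $k$ columns of $\boldsymbol X\boldsymbol V$. The PC regression model is

$$\boldsymbol y=\boldsymbol\mu+\sigma\boldsymbol u,\qquad \boldsymbol\mu=\boldsymbol X_{k_0}\boldsymbol\gamma_{k_0},\tag{1}$$

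where $k_0$ and $\boldsymbol\gamma_{k_0}\in\mathbb R^{k_0}$ are unknown. Wu *et al.* (2021) used *generalized fiducial inference* (GFI) to place a probability distribution on the number of components. Their main result, Theorem 4.1, states that this distribution concentrates at $k_0$ under an identifiability condition, when $k_0=o(\log n)$ and the candidates have size $o(n)$.

The only proof of that theorem known to us is the original one. It expands differences of residual sums of squares into linear and quadratic forms in the noise. Three families of such forms are then controlled by exponential tail bounds at thresholds of the form $k\log\log p$, summed over $k$, and a further tail bound handles the residual sums of squares themselves. Its closest predecessor is Lai *et al.* (2015), who treated fiducial subset selection under an identifiability condition also used by Luo and Chen (2013).

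This paper replaces all of those tail estimates with two observations. First, every underfitted model omits the $k_0$-th component, so one normal coordinate rules out all of them. Second, the $F$ ratio of an overfitted model is at most a quotient of two running means of the same squared noise coordinates, one read forwards and the other backwards. By the strong law, such means stay bounded away from zero and infinity. The number of candidates therefore never enters the argument.

Several ingredients come from earlier work. From Wu *et al.* (2021) we keep the splitting of the log odds, the division into two cases and the use of $\log x\le x-1$. Bounding Bayes factors by $F$ statistics is a familiar device; see Rossell (2018, Section 2.3), who then integrates their tail probabilities. The random walk view of nested model selection appears in Shibata (1976) and Woodroofe (1982), and the largest running mean of squared coordinates underlies the order selection test of Eubank and Hart (1992).

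Section 2 recalls the fiducial distribution, Section 3 states the results, and Section 4 concludes. The main proof is in Appendix A.

## 2. GFI for principal component regression

GFI transfers the known distribution of $\boldsymbol u$ to the parameters by inverting the data generating equation; see Hannig *et al.* (2016) for a review. Let $\boldsymbol H_k$ be the orthogonal projection onto the column space of $\boldsymbol X_k$, with $\boldsymbol H_0=\boldsymbol 0$, and put $\mathrm{RSS}_k=\|\boldsymbol y-\boldsymbol H_k\boldsymbol y\|^2$. The weight that Wu *et al.* (2021) obtained for the model with $k$ components is

$$R(k)=\Gamma\Big(\frac{n-k}{2}\Big)\,(\pi\,\mathrm{RSS}_k)^{-\frac{n-k-1}{2}}\,n^{-\frac{k+1}{2}}.\tag{2}$$

We take (2) as a definition and use nothing else from fiducial theory. If $K$ is the largest candidate size, the fiducial probability of $k$ is

$$r(k)=R(k)\Big/\sum_{j=0}^{K}R(j).$$

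Throughout we assume

$$1\le k_0\le K\le\min\{\operatorname{rank}(\boldsymbol X),\,n-1\}.$$

This says only that the true model is a candidate, and that each candidate has full column rank and an almost surely positive residual sum of squares. The noise level $\sigma$ is fixed, while $p$, $\boldsymbol X$, $k_0$, $\boldsymbol\gamma_{k_0}$ and $K$ may vary with $n$. We treat $\boldsymbol X$ as nonrandom; a random design independent of $\boldsymbol u$ is covered by conditioning on it.

## 3. Theoretical properties

Let $\Delta_k=\|\boldsymbol\mu-\boldsymbol H_k\boldsymbol\mu\|^2$. As the models are nested, $\min_{k<k_0}\Delta_k=\Delta_{k_0-1}$. The following theorem is proved in Appendix A.

**Theorem 3.1.** *In the setting of Section 2, suppose that as $n\to\infty$,*

$$\frac{k_0\log n}{n}\to0\qquad\text{and}\qquad\frac{\Delta_{k_0-1}}{k_0\log n}\to\infty.\tag{3}$$

*Then $1-r(k_0)=O_p(n^{-1/2})$. In particular, $r(k_0)\xrightarrow{P}1$.*

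No growth condition is imposed on $K$. When $\operatorname{rank}(\boldsymbol X)\ge n-1$ one may take $K=n-1$. This is the range used by the sampling algorithm of Wu *et al.* (2021, equation (10)), and their theorem does not cover it.

The hypotheses listed in their Theorem 4.1 are the growth conditions

$$n\to\infty,\quad p\to\infty,\quad \log p=o(n),\quad k_0=o(\log n),\quad K=o(n),\tag{4}$$

and the identifiability condition

$$\min_{k<k_0}\frac{\Delta_k}{k_0\log p}\to\infty.\tag{5}$$

Their paper is set in the regime $p\gg n$, although the theorem does not repeat this. We need only a much weaker relation:

$$\log n=O(\log p)\quad\text{along those } n \text{ for which } k_0\ge2.\tag{6}$$

**Corollary 3.2** (Theorem 4.1 of Wu *et al.*, 2021)**.** *In the setting of Section 2, assume (4) and (5). If $p\ge n$, or more generally if (6) holds, then*

$$R(k_0)\Big/\sum_{k=1}^{K}R(k)\xrightarrow{P}1.\tag{7}$$

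Read with no lower bound on $p$ in terms of $n$, the published statement is false, and (6) is exactly the condition it needs.

**Proposition 3.3.** *Take any designs and dimensions as in Section 2 that satisfy (4) but not (6). Then there are coefficient vectors $\boldsymbol\gamma_{k_0}$ satisfying (5) for which the ratio in (7) tends to zero in probability along a subsequence.*

An example of such dimensions is $p=\lceil\log n\rceil$ with $k_0=K=2$. Thus Corollary 3.2 establishes the published theorem for every sequence of dimensions for which it is true. The corollary and the proposition are proved in Appendix B.

## 4. Conclusion

This paper derived the consistency of the fiducial distribution on the number of PCs from the law of large numbers and an elementary bound on the gamma function. For Gaussian noise of fixed variance and under (3), the argument allows candidates of every size up to $\min\{\operatorname{rank}(\boldsymbol X),n-1\}$ and gives the rate $O_p(n^{-1/2})$.

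Both halves of the proof use the nesting of the candidates. It does not cover selection among arbitrary subsets of the PCs, where there are many models of each size.

## Appendix A: Proof of Theorem 3.1

*Proof.* All $O(1)$ and $O_p(1)$ terms below are bounded by quantities that do not depend on $k$.

Extend the first $K$ left singular vectors of $\boldsymbol X$ to an orthonormal basis $\boldsymbol e_1,\dots,\boldsymbol e_n$ of $\mathbb R^n$. The coordinates $z_i=\boldsymbol e_i^T\boldsymbol y$ are independent normal variables with variance $\sigma^2$, and

$$\mathrm{RSS}_k=\sum_{i>k}z_i^2,\qquad (Ez_{k_0})^2=\Delta_{k_0-1},\qquad Ez_i=0\quad(i>k_0).$$

Since $k_0=o(n)$, we have $\mathrm{RSS}_{k_0}/n\xrightarrow{P}\sigma^2$.

The standard estimate $(\log\Gamma)'(t)=\log t+O(1)$ for $t\ge\frac12$, together with $0\le\int_a^b\log(b/t)\,dt\le b-a$, gives

$$\log\Gamma(b)-\log\Gamma(a)=(b-a)\{\log b+O(1)\}\qquad\text{uniformly in }\tfrac12\le a\le b.$$

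Apply this with $a$ and $b$ the smaller and the larger of $\frac{n-k}2$ and $\frac{n-k_0}2$, so that $\log b=\log n+O(1)$. Then (2) yields

$$
\begin{aligned}
2\log\frac{R(k)}{R(k_0)}
&=(n-k-1)\log\frac{\mathrm{RSS}_{k_0}}{\mathrm{RSS}_k}+(k-k_0)\log\frac{\pi\,\mathrm{RSS}_{k_0}}{n}+2\log\frac{\Gamma(\frac{n-k}2)}{\Gamma(\frac{n-k_0}2)}\\
&=(n-k-1)\log\frac{\mathrm{RSS}_{k_0}}{\mathrm{RSS}_k}-(k-k_0)\{\log n+O_p(1)\}.
\end{aligned}\tag{8}
$$

As $\log x\le x-1$, it follows that for $k\ne k_0$,

$$2\log\frac{R(k)}{R(k_0)}\le(k-k_0)\{F_k-\log n+O_p(1)\},\qquad F_k=\frac{\mathrm{RSS}_{k_0}-\mathrm{RSS}_k}{k-k_0}\cdot\frac{n-k-1}{\mathrm{RSS}_k}.\tag{9}$$

**Case 1: $k<k_0$.** Here $\mathrm{RSS}_k-\mathrm{RSS}_{k_0}\ge z_{k_0}^2$, so

$$\frac{\log n}{F_k}=\frac{(k_0-k)\log n}{n-k-1}\Big(1+\frac{\mathrm{RSS}_{k_0}}{\mathrm{RSS}_k-\mathrm{RSS}_{k_0}}\Big)\le\frac{k_0\log n}{n-k_0}+\frac{k_0\log n}{z_{k_0}^2}\cdot\frac{\mathrm{RSS}_{k_0}}{n-k_0}.$$

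The right side does not involve $k$. It tends to zero in probability by (3), because $|z_{k_0}|=\Delta_{k_0-1}^{1/2}+O_p(1)$. Hence, with probability tending to one, $F_k\ge2\log n$ for all $k<k_0$.

**Case 2: $k>k_0$.** Here

$$F_k\le\frac{z_{k_0+1}^2+\dots+z_k^2}{k-k_0}\cdot\Big(\frac{z_n^2+\dots+z_{k+1}^2}{n-k}\Big)^{-1}.\tag{10}$$

Let $m_1,m_2,\dots$ be the running means of an infinite i.i.d. sequence of $\sigma^2\chi_1^2$ variables. Almost surely they are all positive and converge to $\sigma^2$, so $\sup_j m_j$ and $\sup_j m_j^{-1}$ are finite. The maxima over $k$ of the two factors in (10) are stochastically dominated by these two suprema, whose laws do not depend on $n$. Each maximum is therefore $O_p(1)$, and so $F_k=O_p(1)$ uniformly in $k>k_0$.

Inserting the two cases into (9), we find a positive $C_n=O_p(1)$ such that, with probability tending to one,

$$\frac{R(k)}{R(k_0)}\le\Big(\frac{C_n}{\sqrt n}\Big)^{|k-k_0|}\qquad\text{for all }0\le k\le K.$$

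With probability tending to one we also have $C_n/\sqrt n\le\frac12$, and then

$$1-r(k_0)\le\sum_{k\ne k_0}\frac{R(k)}{R(k_0)}\le2\sum_{j\ge1}\Big(\frac{C_n}{\sqrt n}\Big)^j\le\frac{4C_n}{\sqrt n}.\qquad\square$$

## Appendix B: Proofs of Corollary 3.2 and Proposition 3.3

*Proof of Corollary 3.2.* Along those $n$ with $k_0\ge2$, conditions (4)–(6) imply (3). The ratio in (7) is at least $r(k_0)$, so Theorem 3.1 applies. Along those $n$ with $k_0=1$, the sum in (7) has no term with $k<k_0$. The second condition in (3) was used only in Case 1, so the rest of Appendix A gives (7). $\square$

*Proof of Proposition 3.3.* Since (6) fails, there is a subsequence on which $k_0\ge2$ and $\log p=o(\log n)$. Let only the last entry of $\boldsymbol\gamma_{k_0}$ be nonzero, so that $\Delta_k=\|\boldsymbol\mu\|^2$ for all $k<k_0$. Scale this entry so that $\|\boldsymbol\mu\|^2=k_0\sqrt{\log p\,\log n}$ on the subsequence and $\|\boldsymbol\mu\|^2=nk_0\log p$ elsewhere. Then (5) holds.

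On the subsequence, the nonnegative variable $\mathrm{RSS}_1-\mathrm{RSS}_{k_0}$ has mean $\|\boldsymbol\mu\|^2+(k_0-1)\sigma^2=o\{(k_0-1)\log n\}$. Hence

$$0\le(n-2)\log\frac{\mathrm{RSS}_1}{\mathrm{RSS}_{k_0}}\le\frac{\mathrm{RSS}_1-\mathrm{RSS}_{k_0}}{\mathrm{RSS}_{k_0}/n}=o_p\{(k_0-1)\log n\}.$$

The expansion (8) required only $k_0=o(n)$. Taking $k=1$ there gives

$$2\log\frac{R(1)}{R(k_0)}=\{1+o_p(1)\}(k_0-1)\log n\xrightarrow{P}\infty.$$

The ratio in (7) is at most $R(k_0)/R(1)$, so it tends to zero in probability along the subsequence. $\square$
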